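# A Polynomial-time Lower Bound with an Additive Guarantee for Single-machine Scheduling with Release Dates, Due Dates and Family Setup Times

Claude

*Autonomous unpublished manuscript*

Jobs with release dates and due dates are to be sequenced on one machine so as to minimize the maximum lateness, and the machine needs a setup of length $s_i$ whenever it turns to family $i$. Schutten, Van de Velde and Zijm (1996) bound the optimum from below by deriving setup jobs and allowing preemption. Their bound can be off by $(n-2)/4$ on $n$ jobs with unit processing and setup times. We give a lower bound, computable in polynomial time, whose error on every instance is at most $p_{\max}+O(\Gamma\log^{5/2}n)$. Here $p_{\max}$ is the largest processing time, $\Gamma^2=\sum_i s_i(s_i+P_i)$, and $P_i$ is the total processing time of family $i$. A randomized algorithm finds a schedule that meets this guarantee in expected polynomial time. For the NP-hard preemptive problem with setups, the error of the bound is $O(\Gamma\log^{5/2}n)$. With unit processing and setup times the error is $O(\sqrt n\log^{5/2}n)$, and no polynomial algorithm achieves $n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$ unless P = NP.

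*(Scheduling; Maximum Lateness; Family Setup Times; Lower Bounds; Additive Approximation; Discrepancy)*

## 1. Introduction

A machine that must be set up for each product family can save capacity by running long batches, but long batches make urgent orders wait. A lower bound for such a machine has to predict how much time a good schedule will lose to setups. Some setups are unavoidable and can be identified in advance. Often, however, many setups are needed while no particular one is. This paper studies how accurately their effect can be predicted in polynomial time.

There are $n\ge2$ jobs, partitioned into nonempty families $\mathcal F_1,\dots,\mathcal F_m$. Job $j$ has a processing time $p_j>0$, a release date $r_j\ge0$ and a due date $d_j$. The machine is available from time 0 and performs one job or setup at a time. It needs a setup of length $s_i\ge0$ whenever it starts with family $\mathcal F_i$ or switches to it. A setup may take place before the release date of the job that follows it, and idle time does not undo a setup. The work between two consecutive setups forms a *batch*. All data are integers.

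A schedule $\sigma$ with completion times $C_j$ has maximum lateness $L_{\max}(\sigma)=\max_j(C_j-d_j)$. The problem $1|r_j,s_i|L_{\max}$ asks for the minimum $L^*_{\max}$ over nonpreemptive schedules. We write $L^{\rm pmtn}_{\max}$ for the optimal value when jobs, but not setups, may be interrupted finitely often. Every change of family then still requires a setup. The problem is strongly NP-hard without setups (Lenstra, Rinnooy Kan and Brucker 1977). Without release dates, where preemption is of no use, it is NP-hard as well (Bruno and Downey 1978), even in the strong sense (Cheng, Ng and Yuan 2003).

Without setups, the preemptive problem is solved by Horn's (1974) rule, and the extended Jackson rule gives a nonpreemptive schedule within $p_{\max}=\max_jp_j$ of that bound (Potts 1980, Carlier 1982). Schutten, Van de Velde and Zijm (1996) carry the preemptive bound over to family setups. They show that unavoidable setups can be added to the instance as *setup jobs* (their Theorem 1), and that the resulting preemptive problem is solvable in $O(n\log n)$ time (their Theorem 6). They prove no guarantee on the error, and we show that it can be linear in $n$ for unit processing and setup times.

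The guarantees known to us concern special cases. For equal release dates, Monma and Potts (1989) give an exact algorithm that is exponential in $m$. For equal release dates and nonpositive due dates, that is, delivery times, Zdrzałka (1995) gives a 3/2-approximation and Woeginger (1998) an approximation scheme. For $d_j=r_j$, Divakaran and Saks (2011) obtain a constant factor, even online. The errors of these approximations are proportional to the optimum, which may be linear in $n$ for unit data. We know of no earlier polynomial-time bound for arbitrary release and due dates whose error is proved to be sublinear for such data.

Let $P_i$ be the total processing time of $\mathcal F_i$, and put

$$\Gamma=\Big(\sum_{i=1}^m s_i(s_i+P_i)\Big)^{1/2}.$$

Thus $\Gamma$ is at most the geometric mean of the largest setup time and the least possible busy time of the machine. Our main result, Theorem 6, gives a number $lb$ in deterministic polynomial time and a nonpreemptive schedule $\sigma$ in expected polynomial time such that

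$$lb\le L^*_{\max}\le L_{\max}(\sigma)\le lb+p_{\max}+O(\Gamma\log^{5/2}n).$$

Moreover, $lb\le L^{\rm pmtn}_{\max}\le lb+O(\Gamma\log^{5/2}n)$. There is no restriction on the dates or on the number of families. For $\Gamma=0$ this is the classical guarantee.

The bound lets each family use a convex combination of batching patterns, as in Manne's (1958) relaxation for lot sizing. Bitran and Matsuo (1986) bound the error of Manne's relaxation by means of basic solutions. We instead split each family repeatedly into clusters that can be rounded independently. A split costs extra setups and displaces some work. Our key observation is that for any prices on time, there is a balanced split whose net effect moves work only to times that are no more expensive. By duality, some mixture of splits does no harm on average. Discrepancy theory then selects one split per cluster so that the displacements nearly cancel.

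In §2, we prove the rounding theorem. In §3, we define the lower bound, compute it, and bound its error. Section 4 treats the running time, gives bad instances for the setup-job bound, and shows that for unit data the exponent 1/2 cannot be lowered unless P = NP. Section 5 concludes.

## 2. Derivation of the Batches

In this section, jobs are assigned to abstract time slots. We show that a fractional assignment can be rounded without adding much load to any interval of slots. In §2.1, we collect the tools. In §2.2, we show how to split a family, and in §2.3 we carry out the rounding. Throughout, to *find* an object means to compute it by a randomized algorithm in expected polynomial time. Some details of the running time are deferred to §4.1.

### 2.1. Preliminaries

A *slot system* has slots $1,\dots,K$ and $n$ jobs, with families, processing times and setup times as before. In place of dates, each job has a *window* $W_j$, which is a nonempty interval of slots. We are given a positive integer $\gamma$, the *scale*, such that

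$$p_j\le\gamma\ \text{ for all } j,\qquad \sum_i s_i(s_i+P_i)\le\gamma^2. \tag{1}$$

In particular, $s_i\le\gamma$. Let $\lambda=2+\lceil\log_2\max\{n,K\}\rceil$.

We write $p(\mathcal A)$ for the total processing time of a job set $\mathcal A$, and $e_t$ for the unit vector of slot $t$. For $x\in\mathbb R^K$ and a set $I$ of slots, let $x(I)=\sum_{t\in I}x_t$, and let $x|_I$ agree with $x$ on $I$ and vanish elsewhere. Inequalities between vectors are componentwise. The *excess* of $x$ is

$$\operatorname{ex}(x)=\max\{x(I): I\text{ is an interval of slots, possibly empty}\}.$$

It is monotone, subadditive, positively homogeneous, and at most $\|x\|_1$.

A *pattern* $\alpha$ for $\mathcal F_i$ assigns a slot $\alpha(j)\in W_j$ to each job of the family. Let $S(\alpha)$ be the set of slots it uses. Each of these gets one setup, so the *load* of $\alpha$ is

$$x(\alpha)=\sum_{j\in\mathcal F_i}p_je_{\alpha(j)}+s_i\sum_{t\in S(\alpha)}e_t .$$

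Some setups are unavoidable. To identify them, repeatedly take an unassigned job of $\mathcal F_i$ whose window ends first, and assign to the last slot of that window all unassigned jobs of the family whose windows contain this slot. The windows $V_1,V_2,\dots$ taken in this way are disjoint. The resulting pattern $\alpha_i^0$ uses one slot in each $V_k$ and no other slot.

Every pattern $\alpha$ for $\mathcal F_i$ uses a slot in each $V_k$. Let $t_k(\alpha)$ be the first one, and call its setup *forced*. Forced setups are the counterpart of the setup jobs of Schutten et al. The other setups of $\alpha$ are *optional*, and we denote their load by $o(\alpha)$.

**OBSERVATION 1.** *Every pattern $\alpha$ for $\mathcal F_i$ satisfies $\operatorname{ex}\big(x(\alpha_i^0)-x(\alpha)+o(\alpha)\big)\le P_i+2s_i$.*

PROOF. The jobs contribute at most $P_i$ to any interval. The setups contribute $s_i\sum_k(e_{t_k(\alpha_i^0)}-e_{t_k(\alpha)})$, and an interval meets at most two of the $V_k$ without containing them. ∎

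The next observation is the halving argument of Lovász, Spencer and Vesztergombi (1986), in a form similar to the one used by Bansal, Rohwedder and Svensson (2022) for flow time. Lists may contain repetitions.

**OBSERVATION 2.** *Let $X_1,X_2,\dots$ be finitely many finite subsets of $\mathbb R^K$, and let $N$ be a power of 2. Suppose that for $q=1,2,4,\dots,N/2$, given a list of $2q$ elements from each set, we can find a list of $q$ elements from each set such that*

$$\operatorname{ex}\big(\text{sum of the new lists}-\tfrac12\,\text{sum of the old lists}\big)\le Z\sqrt q .$$

*Then, given a list of $N$ elements from each $X_g$, with average $\bar x_g$, we can find $x_g\in X_g$ with $\operatorname{ex}\big(\sum_g(x_g-\bar x_g)\big)\le4Z$.*

PROOF. Halve the lists until they have length 1. The step from $2q$ to $q$ changes the sum of the averages by a vector of excess at most $Z/\sqrt q$, and $\sum_{k\ge0}2^{-k/2}<4$. ∎

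A convex combination of $k$ vectors of $\ell_1$-norm at most $B$ is within $\ell_1$-distance $kB/N$ of the average of a list of $N$ of them. To see this, round the coefficients to multiples of $1/N$ while keeping their sum.

We use the following theorem of Bansal, Dadush, Garg and Lovett (2018). Given vectors $v_h$ of Euclidean norm at most 1, a randomized polynomial algorithm outputs signs $\epsilon_h\in\{-1,1\}$ such that, for every vector $\phi$,

$$\mathbb E\exp\Big\langle\phi,\sum_h\epsilon_hv_h\Big\rangle\le\exp\big(20\|\phi\|_2^2\big). \tag{2}$$

We combine it with the usual decomposition into dyadic intervals (cf. Beck 1981).

**LEMMA 1.** *Let $X_1,X_2,\dots$ be finitely many finite sets of rational vectors in $\mathbb R^K$, let $\bar x_g$ be a given convex combination of $X_g$, and let $A>0$. Suppose that each $x\in X_g$ is given as $x=x'+x''$, where for all slots $t$,*

$$\|x'\|_1\le A,\qquad |x''([1,t])|\le\beta_g(t),\qquad \sum_g\beta_g(t)^2\le A^2 .$$

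*Then we can find $x_g\in X_g$ with $\operatorname{ex}\big(\sum_g(x_g-\bar x_g)\big)=O(A\lambda^{3/2})$.*

PROOF. All vectors have $\ell_1$-norm at most $(2K+1)A$. At a total error of at most $A$, we may therefore assume that the $\bar x_g$ are averages of lists of a common polynomial length $N$, a power of 2. It remains to verify the hypothesis of Observation 2.

Divide each list of length $2q$ into $q$ pairs. Let $z_h=z'_h+z''_h$ be half the difference of the two vectors of pair $h$, where $h$ ranges over the pairs of all lists. Then $\|z_h'\|_1\le A$ and $\sum_hz''_h([1,t])^2\le qA^2$.

The dyadic intervals of slots form at most $\lambda$ levels, each of which is a partition of the slots. Every prefix $[1,t]$ is a disjoint union of at most $\lambda$ dyadic intervals. Let $\chi_t$ be the incidence vector of this collection. Let $\Phi z$ list the sums of $z$ over all dyadic intervals, so that $\|\Phi z\|_2\le\sqrt\lambda\,\|z\|_1$. Put $A'=A\lceil\sqrt\lambda\rceil$ and

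$$v_h=\tfrac12\big(\Phi z'_h/A',\ \mathbf 1_h\big),\qquad \phi_t=2\big(A'\chi_t,\ (z''_h([1,t]))_h\big),$$

where $\mathbf 1_h$ is the unit vector of pair $h$. Then $\|v_h\|_2\le1$, $\langle\phi_t,v_h\rangle=z_h([1,t])$, and $\|\phi_t\|_2=O(A\lambda\sqrt q)$.

By (2), the probability that $|\sum_h\epsilon_hz_h([1,t])|$ exceeds $\kappa\|\phi_t\|_2$ is at most $2\exp(-\kappa^2/80)$. Take $\kappa^2=80\ln(4K)$. With probability at least 1/2, all prefix sums of $\sum_h\epsilon_hz_h$ are $O(A\lambda^{3/2}\sqrt q)$ in absolute value, and hence so are all interval sums. We repeat until this happens, and keep from each pair the element indicated by its sign. ∎

The last tool gathers jobs with a common admissible slot into a few batches. It is the linear grouping of Fernandez de la Vega and Lueker (1981), with a random offset. The offset makes the expected change in load small, however many jobs are moved.

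**LEMMA 2.** *Let $D$ be a positive integer. Let the jobs of a set $\mathcal A$ be assigned to slots $\alpha(j)\in W_j$, and let the slot $c$ lie in all their windows. Suppose that either all $\alpha(j)\le c$ or all $\alpha(j)\ge c$. Then there are a random multiset $U$ of slots and a random assignment $\alpha'(j)\in W_j\cap(U\cup\{c\})$ such that*

(a) *$|U|\le\lceil p(\mathcal A)/D\rceil$ and $\mathbb E|U|=p(\mathcal A)/D$;*

(b) *$\mathbb E\sum_jp_j(e_{\alpha'(j)}-e_{\alpha(j)})=\sum_j\mu_j(e_c-e_{\alpha(j)})$, where $\mu_j\ge0$ and $\sum_j\mu_j\le D/2$.*

PROOF. Let $\rho=p(\mathcal A)$. Number the units of work $1,\dots,\rho$, job by job, in order of nonincreasing distance from $\alpha(j)$ to $c$. For $v\le\rho$, let $t(v)$ be the slot of the job that owns unit $v$. For $v>\rho$, let $t(v)=c$.

Choose a residue class modulo $D$ uniformly at random and mark its members. Let $U$ consist of the slots $t(v)$ with $v$ marked and $1\le v\le\rho$. This gives (a).

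Independently of the marks, each job $j$ draws one of its own units $u$ uniformly at random. It moves to $\alpha'(j)=t(v)$, where $v$ is the first marked integer with $v\ge u$. This slot lies between $\alpha(j)$ and $c$, and hence in $W_j$.

Given $u$, the integer $v$ is uniform on $\{u,\dots,u+D-1\}$. The expected work sent to a given $v\le\rho$ is therefore $\min\{v,D\}/D$. This falls short of 1 by $\max\{0,1-v/D\}$. The shortfalls sum to at most $D/2$, and the missing work goes to $c$. Let $\mu_j$ be the total shortfall of the units of job $j$. ∎

We call this operation *regrouping* $\mathcal A$ toward the *target* $c$. It creates a setup at each element of $U$ and one at the target. Regrouping an empty set does nothing.

### 2.2. Deriving Separating Setups

Suppose that two patterns $\alpha_i^1,\alpha_i^2$ are given for each family. Put

$$D=32\gamma,\qquad o_i=o(\alpha_i^1)+o(\alpha_i^2).$$

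A *cluster* $G$ of family $i$ consists of a job set $\mathcal J_G\subseteq\mathcal F_i$, a set $R_G$ of slots called its *territory*, and a finite probability distribution over *plans*. A plan specifies:

- an index $h\in\{0,1,2\}$, which gives it a setup in each slot of $S(\alpha_i^h)\cap R_G$;
- a multiset of slots, in which it has *extra* setups;
- for each $j\in\mathcal J_G$, a slot of $W_j$ in which the plan has a setup.

The load of a plan counts $p_j$ in the slot of each job and $s_i$ in the slot of each setup, whether used or not. Let $\bar x(G)$ be the expected load.

For $0\le a<b\le K+1$, let $(a,b)$ be the set of slots strictly between $a$ and $b$. Let $\mathcal J_G(a,b)=\{j\in\mathcal J_G:W_j\subseteq(a,b)\}$ and

$$w(a,b)=p(\mathcal J_G(a,b))+o_i\big(R_G\cap(a,b)\big).$$

The *weight* of $G$ is $M=w(0,K+1)$, and $G$ is *heavy* if $M>2D$. A *cut* of a heavy cluster is a triple $\tau=(a,c,b)$ with $0\le a<c<b\le K+1$ and

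$$w(a,b)>M/2,\qquad w(a,c)\le M/2,\qquad w(c,b)\le M/2 .$$

A cut splits $G$ into the following *children*. The distribution of each child is obtained by drawing a plan of $G$, keeping its index $h$, and modifying it as described.

- The *left child* has job set $\mathcal J_G(a,c)$ and territory $R_G\cap(a,c)$. It keeps the setups in $(a,c)$, and its jobs keep their slots. The *right child* is defined in the same way with $(c,b)$.
- The *outer child* has job set $\mathcal J_G\setminus\mathcal J_G(a,b)$ and territory $R_G\setminus(a,b)$. It keeps the setups outside $(a,b)$. If one of its jobs is assigned to a slot of $(a,b)$, then its window contains $a$ or $b$. Among these jobs, we regroup toward $a$ those whose window contains $a$, and toward $b$ the others.
- The remaining jobs satisfy $c\in W_j\subseteq(a,b)$. List them in any order and divide them into three possibly empty sets: the longest initial segment with processing time at most $M/2$, the next job, and the rest. Each set forms a *middle child*, which has an empty territory and keeps no setups. In each middle child, we regroup toward $c$ the jobs assigned to slots up to $c$, and separately those assigned to later slots.

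The setups created by regrouping become extra setups of the child concerned.

**OBSERVATION 3.** *The job sets of the children partition $\mathcal J_G$, and their territories are disjoint subsets of $R_G$. Each child has weight at most $M/2$. The new setups in a plan of a child take at most $5\gamma$ time.*

PROOF. The first statement is immediate. The second follows from the definition of a cut and from $p_j\le\gamma<M/2$. Each child involves at most two regroupings, so its new setups take at most $s_i(P_i/D+4)\le5\gamma$ time, by (1). ∎

The next theorem says that a suitable mixture of cuts has only two costs. One is a small multiple of the optional setups already present. The other is proportional to the processing time of the cluster.

**THEOREM 1.** *Let $G$ be a heavy cluster of family $i$, with weight $M$. There are vectors $\Delta^\tau$ and $y^\tau\ge0$, for all cuts $\tau$ of $G$, such that:*

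(a) *$\|\Delta^\tau\|_1\le9D$ and $\|y^\tau\|_1\le9s_ip(\mathcal J_G)/D$;*

(b) *the children $G'$ produced by $\tau$ satisfy*

$$\sum_{G'}\bar x(G')\le\bar x(G)+\Delta^\tau+\frac{16s_i}{M}\,o_i|_{R_G}+y^\tau ;$$

(c) *cuts exist, and some convex combination of the vectors $\Delta^\tau$ is nonpositive.*

PROOF. Fix a cut $\tau=(a,c,b)$. Let $\delta$ be the expected change in the load of the jobs. Let $f_t$ be the expected number of target setups created in slot $t$, and let $g_t$ be the expected number of other setups created there. Each old setup is kept by at most one child, so

$$\sum_{G'}\bar x(G')\le\bar x(G)+\delta+s_if+s_ig .$$

For each plan of $G$ there are at most eight regroupings, and they involve disjoint job sets. Lemma 2 therefore gives

$$\|\delta\|_1\le8D,\qquad \|f\|_1\le8,\qquad \|g\|_1\le p(\mathcal J_G)/D .$$

Let $u=o_i|_{R_G\cap(a,b)}+p(\mathcal J_G(a,b))\,e_c$. This nonnegative vector is supported on $(a,b)$, and $M/2<\|u\|_1=w(a,b)\le M$. Define

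$$\Delta^\tau=\delta+s_if-\frac{16s_i}{M}u,\qquad y^\tau=s_ig+\frac{16s_i}{M}\,p(\mathcal J_G(a,b))\,e_c .$$

Then (b) holds. Part (a) follows from $24s_i\le D$ and $M>2D$.

For (c), consider any vector $\pi\ge0$ of slot prices. We construct a cut with $\langle\pi,\Delta^\tau\rangle\le0$ by descending the Cartesian tree (Vuillemin 1980) of $\pi$. Starting from $a=0$ and $b=K+1$, we maintain two properties:

- $w(a,b)>M/2$;
- each of $a$ and $b$, if it is a slot, has a price no higher than any price in $(a,b)$.

The first property implies that $(a,b)$ is nonempty. Let $c$ be a cheapest slot in it. If $w(a,c)>M/2$, replace $b$ by $c$ and repeat. If instead $w(c,b)>M/2$, replace $a$ by $c$ and repeat. Both properties are preserved and the interval shrinks, so the process stops at a cut $\tau=(a,c,b)$.

For this cut, every regrouped job starts in a slot of $(a,b)$, whose price is at least $\pi_c$. Every target has price at most $\pi_c$. Hence $\langle\pi,\delta\rangle\le0$ by Lemma 2(b), and $\langle\pi,f\rangle\le8\pi_c$. Since $\langle\pi,u\rangle\ge\pi_cM/2$, we obtain

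$$\langle\pi,\Delta^\tau\rangle\le 8s_i\pi_c-8s_i\pi_c=0 .$$

If the convex hull of the $\Delta^\tau$ missed the nonpositive orthant, a separating hyperplane would give a vector $\pi\ge0$ with $\langle\pi,\Delta^\tau\rangle>0$ for all cuts. We have just shown that there is no such vector. ∎

### 2.3. Deriving One Pattern for Each Family

We first round the average of two patterns. To pay for the term with $o_i$ in Theorem 1, we mix in the pattern $\alpha_i^0$, which has no optional setups.

**THEOREM 2.** *In a slot system of scale $\gamma$, let patterns $\alpha_i^1,\alpha_i^2$ be given for each family, and let $\bar x_i=\frac12\big(x(\alpha_i^1)+x(\alpha_i^2)\big)$. Then we can find patterns $\alpha_i$ with*

$$\operatorname{ex}\Big(\sum_i\big(x(\alpha_i)-\bar x_i\big)\Big)=O(\gamma\lambda^{5/2}).$$

PROOF. Let $\theta_i=s_i/\gamma\le1$. Start with one cluster per family, which has all jobs of the family and all slots as its territory. Its plans are $\alpha_i^0,\alpha_i^1,\alpha_i^2$, without extra setups, with probabilities $\theta_i$, $(1-\theta_i)/2$ and $(1-\theta_i)/2$. Its expected load is $\bar x_i+\theta_i(x(\alpha_i^0)-\bar x_i)$.

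We proceed in rounds, in each of which all heavy clusters are split. To choose the cuts, we apply Lemma 1 with one set $\{\Delta^\tau\}$ per heavy cluster, the convex combinations of Theorem 1(c), $x''=0$ and $A=9D$. As these combinations are nonpositive, the sum of the chosen vectors $\Delta^\tau$ has excess $O(\gamma\lambda^{3/2})$. The initial weights are at most $3n\gamma$, and splitting at least halves them. Hence no heavy cluster is left after at most $\lambda$ rounds.

We now add up the inequalities of Theorem 1(b) over all splits.

- The vectors $\Delta^\tau$ have total excess $O(\gamma\lambda^{5/2})$.
- The vectors $y^\tau$ of one round have total norm at most $9\sum_is_iP_i/D\le\gamma$. All rounds together contribute at most $\gamma\lambda$.
- Fix a family $i$ and a slot $t$. The split clusters of this family whose territory contains $t$ form a chain of descendants. Their weights exceed $2D$ and at least halve from one to the next, so the sum of $1/M$ over the chain is at most $1/D$. The terms $(16s_i/M)\,o_i|_{R_G}$ of family $i$ therefore sum to at most $(16s_i/D)\,o_i=\theta_io_i/2$.

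By Observation 1, averaged over $\alpha_i^1$ and $\alpha_i^2$,

$$\operatorname{ex}\Big(\sum_i\theta_i\big(x(\alpha_i^0)-\bar x_i+o_i/2\big)\Big)\le\sum_i\frac{s_i(P_i+2s_i)}{\gamma}\le2\gamma .$$

Consequently, the final clusters $G$ satisfy

$$\operatorname{ex}\Big(\sum_G\bar x(G)-\sum_i\bar x_i\Big)=O(\gamma\lambda^{5/2}). \tag{3}$$

It remains to choose one plan for each final cluster. Let $G$ belong to family $i$, and let $V_k$ be the windows that define the forced setups of this family. Write the load of a plan with index $h$ as $z_G+x'+x''$, where

$$z_G=s_i\sum_{k:\,V_k\subseteq R_G}e_{t_k(\alpha_i^0)},\qquad x''=s_i\sum_{k:\,V_k\subseteq R_G}\big(e_{t_k(\alpha_i^h)}-e_{t_k(\alpha_i^0)}\big).$$

The vector $z_G$ does not depend on the plan. The remainder $x'$ has three parts.

- The jobs and the optional setups have total load at most the weight of $G$, which is at most $2D$.
- The extra setups have load at most $5\gamma\lambda$, by Observation 3.
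- The other forced setups belong to windows $V_k$ that meet both $R_G$ and its complement. A split increases the number of intervals in a territory by at most one, so $R_G$ is a union of at most $\lambda+1$ intervals. There are thus at most $2\lambda+2$ such windows.

Hence $\|x'\|_1\le A$ for $A=(66+7\lambda)\gamma$.

The $k$th term of $x''$ contributes to the prefix $[1,t]$ only if $t\in V_k$. So $|x''([1,t])|\le\beta_G(t)$, where $\beta_G(t)=s_i$ for $t\in R_G$ and $\beta_G(t)=0$ otherwise. The final territories of one family are disjoint, which gives $\sum_G\beta_G(t)^2\le\sum_is_i^2\le A^2$.

Lemma 1, applied to the loads minus $z_G$, now selects plans whose total load minus $\sum_G\bar x(G)$ has excess $O(\gamma\lambda^{5/2})$. The selected plans of family $i$ together assign each of its jobs to a slot of its window, and so define a pattern $\alpha_i$. Every slot used by $\alpha_i$ has a setup in one of these plans. Hence $x(\alpha_i)$ is at most the sum of their loads, and the theorem follows from (3). ∎

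**THEOREM 3.** *In a slot system of scale $\gamma$, let $\bar x_i$ be a given convex combination of loads of patterns for $\mathcal F_i$, for each $i$. Then we can find patterns $\alpha_i$ with $\operatorname{ex}\big(\sum_i(x(\alpha_i)-\bar x_i)\big)=O(\gamma\lambda^{5/2})$.*

PROOF. By Carathéodory's theorem, we may assume that each combination uses at most $K+1$ patterns. Each load has norm at most $2\gamma|\mathcal F_i|$. Let $N$ be the smallest power of 2 with $N\ge2n(K+1)$. At a total error of at most $\gamma$, we replace each $\bar x_i$ by the average of a list of $N$ loads.

Given lists of length $2q\le N$, make $q$ copies of each family, and give each copy two patterns from its list. The new slot system has $qn$ jobs and scale $\lceil\sqrt q\rceil\gamma$, and $\log(qn)=O(\lambda)$. Theorem 2 thus supplies the hypothesis of Observation 2 with $Z=O(\gamma\lambda^{5/2})$. ∎

## 3. Lower Bounds

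We return to the scheduling problem. If $\Gamma=0$, there are no setup times, and we let $lb$ be Horn's preemptive bound. Assume from now on that $\Gamma>0$, and let $\gamma=\lceil\Gamma\rceil\le2\Gamma$.

### 3.1. The Pattern Bound

Call a job *short* if $p_j\le\gamma$ and *long* otherwise. Let $L_0=\max_j(r_j+p_j-d_j)$, which is a lower bound on $L^{\rm pmtn}_{\max}$. For an integer $L\ge L_0$, put

$$T_j=[\,r_j-\gamma,\ d_j+L\,).$$

The endpoints of these time intervals delimit $K<2n$ consecutive half-open intervals, which we take as slots. Let $W_j$ be the set of slots contained in $T_j$. The short jobs, with the families that contain them, form a slot system of scale $\gamma$.

For an interval $I$ of slots, let $\ell(I)$ be its length in time. Let $\Lambda(I)$ be the total processing time of the long jobs with $W_j\subseteq I$. The program $\mathrm{LP}(L)$ asks for a convex combination $\bar x_i$ of pattern loads for each family of the slot system, such that

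$$\sum_i\bar x_i(I)+\Lambda(I)\le\ell(I)+3\gamma\qquad\text{for all intervals } I. \tag{4}$$

**THEOREM 4.** *If some preemptive schedule has maximum lateness at most $L$, then $\mathrm{LP}(L)$ is feasible.*

PROOF. We may assume that each setup ends exactly when the processing of its batch begins. Consider a batch of family $i$ whose processing begins at time $g$ and ends at time $g'$. During $[g,g')$, the machine is idle or processes family $i$. The *anchors* of the batch are the times $g+k\gamma<g'$ with $k=0,1,\dots$.

For each short job $j$, choose uniformly at random an instant at which it is processed. Take the last anchor of the same batch that is not later than this instant. This anchor lies in $T_j$, and we assign $j$ to the slot that contains it. We obtain a random pattern for each family. Let $\bar x_i$ be its expected load.

Suppose that $I$ covers the time interval $[u,v)$, and let $T=[u-\gamma,v+\gamma)$. The expected processing time assigned to $I$ is at most the time spent on short jobs during $T$. Likewise, $\Lambda(I)$ is at most the time spent on long jobs during $T$. The setup load in $I$ is at most the sum, over all anchors in $[u,v)$, of the setup time of the anchor's family.

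An anchor with $k=0$ is preceded by an actual setup, which lies in $T$ because $s_i\le\gamma$.

An anchor with $k\ge1$ is preceded by a period of length $\gamma$ within $[g,g')\cap T$. These periods are disjoint. If such a period contains $\eta$ units of processing of family $i$, then it contains $\gamma-\eta$ units of idle time, and

$$s_i\le(\gamma-\eta)+s_i\eta/\gamma .$$

So the anchors with $k\ge1$ contribute at most the idle time in $T$ plus $\sum_is_iP_i/\gamma\le\gamma$.

Processing, setups and idle time in $T$ add up to at most $\ell(I)+2\gamma$. This proves (4). ∎

If $\mathrm{LP}(L_0+1)$ is feasible, let $lb=L_0$. Otherwise, use bisection between $L_0+1$ and any integer upper bound on $L^*_{\max}$ to determine an integer $lb$ for which $\mathrm{LP}(lb)$ is infeasible and $\mathrm{LP}(lb+1)$ is feasible. This does not require feasibility to be monotone in $L$. In both cases,

$$lb\le L^{\rm pmtn}_{\max}\le L^*_{\max},\qquad\text{and }\mathrm{LP}(lb+1)\text{ is feasible.} \tag{5}$$

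### 3.2. Computing the Bound

**THEOREM 5.** *In deterministic polynomial time, we can decide whether $\mathrm{LP}(L)$ is feasible and, if it is, compute explicit convex combinations that satisfy (4). Hence $lb$ is computable in polynomial time.*

PROOF. Minimize the largest violation of (4), with one variable for each pattern. The dual program has a variable $\omega_I\ge0$ for each interval and a variable $\zeta_i$ for each family. Apart from one normalization, its constraints are $\zeta_i\le\langle\pi,x(\alpha)\rangle$ for all patterns $\alpha$ of family $i$, where $\pi_t=\sum_{I\ni t}\omega_I$.

If these constraints can be separated in polynomial time, then the ellipsoid method solves the dual in polynomial time, and the patterns that it generates suffice for an optimal primal solution (Karmarkar and Karp 1982; Grötschel, Lovász and Schrijver 1988). So it is enough to find a pattern of minimum price $\langle\pi,x(\alpha)\rangle$ for a given $\pi\ge0$.

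Let $F(a,b)$ be this minimum for the short jobs of family $i$ with $W_j\subseteq(a,b)$. Let $p(a,c,b)$ be the total processing time of those among them whose window contains $c$. If there are no jobs to assign, then $F(a,b)=0$. Otherwise,

$$F(a,b)=\min_{a<c<b}\big\{F(a,c)+F(c,b)+\pi_c\,\big(s_i+p(a,c,b)\big)\big\}.$$

Indeed, each term on the right is at least the price of some pattern. Conversely, take an optimal pattern, and let $c$ be the cheapest slot it uses. Moving to $c$ all jobs whose windows contain $c$ does not raise the price. Every other job has its window within $(a,c)$ or within $(c,b)$. The recursion gives $F(0,K+1)$ and a pattern attaining it in polynomial time. ∎

### 3.3. The Error of the Bound

**THEOREM 6.** *There is an absolute constant $C$ such that, for every instance, the number $lb$ is computable in deterministic polynomial time and has the following properties.*

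(a) *A randomized algorithm finds, in expected polynomial time, a nonpreemptive schedule $\sigma$ with*

$$lb\le L^*_{\max}\le L_{\max}(\sigma)\le lb+p_{\max}+C\,\Gamma\log^{5/2}n .$$

(b) *The preemptive problem with setups satisfies*

$$lb\le L^{\rm pmtn}_{\max}\le lb+C\,\Gamma\log^{5/2}n .$$

PROOF. For $\Gamma=0$, these are the classical results quoted in §1. For $\Gamma>0$, the lower bounds are in (5). Let $L=lb+1$. Applying Theorem 3 to a solution of $\mathrm{LP}(L)$, we find patterns $\alpha_i$ such that, for some $Z=O(\gamma\log^{5/2}n)$ and all intervals $I$,

$$\sum_ix(\alpha_i)(I)+\Lambda(I)\le\ell(I)+3\gamma+Z . \tag{6}$$

We combine jobs and setups into *blocks*, each with a *range*. For each family and each slot that it uses, divide the jobs assigned to the slot greedily into groups. Every group has processing time less than $2\gamma$, and all but the last have processing time at least $\gamma$. Each group, preceded by a setup, is a block whose range is the slot. Each long job $j$, preceded by a setup, is a block with range $T_j$.

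Every setup in a block that is not counted in (6) can be charged to its own $\gamma$ units of processing of the same family. These setups therefore take at most $\sum_is_iP_i/\gamma\le\gamma$ time in total.

Give a block with range $[u,v)$ the release date $u+\gamma$ and the due date $v-L$. For each job $j$ in the block we have $[u,v)\subseteq T_j$, and so $u+\gamma\ge r_j$ and $v-L\le d_j$. A schedule of the blocks, regarded as ordinary jobs without setups, is therefore a feasible schedule of the original jobs with no larger maximum lateness. Superfluous setups become idle time.

For a nonempty set $\mathcal B$ of blocks, let $h(\mathcal B)$ be its earliest release date, plus its total length, minus its latest due date. Let $[u,v)$ be the smallest interval that contains the ranges of these blocks. By (6),

$$h(\mathcal B)\le(u+\gamma)+(v-u+4\gamma+Z)-(v-L)=L+5\gamma+Z. \tag{7}$$

Schedule the blocks by the extended Jackson rule: whenever the machine is free, start an available block with the earliest due date. We recall the usual analysis. Given a block, let $\mathcal B$ be the longest sequence of blocks that are processed without a break, end with the given block, and are due no later than it. If $\mathcal B$ starts at time 0 or after idle time, it starts at its earliest release date. Otherwise, the preceding block is due later than all of $\mathcal B$, so it started before any block of $\mathcal B$ was released. In either case, the lateness of the given block is at most $h(\mathcal B)$ plus the largest length of a block.

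No block is longer than $p_{\max}+3\gamma$. By (7), the maximum lateness is at most $lb+1+p_{\max}+8\gamma+Z$. This proves (a).

For (b), divide each long job into $\lfloor p_j/\gamma\rfloor$ pieces with lengths in $[\gamma,2\gamma)$. Make each piece, preceded by a setup, a block with range $T_j$. The charging argument and (7) remain valid, and no block is longer than $3\gamma$. The same rule gives a preemptive schedule with maximum lateness at most $lb+1+8\gamma+Z$. ∎

If all due dates are nonpositive, as in the delivery time model, then $L^*_{\max}\ge\sum_i(s_i+P_i)$. With $s_{\max}=\max_is_i$, the schedule of Theorem 6 then satisfies

$$L_{\max}(\sigma)\le L^*_{\max}+p_{\max}+O\big(\sqrt{s_{\max}L^*_{\max}}\,\log^{5/2}n\big).$$

## 4. Implementation and Worst-case Instances

### 4.1. Implementation

We verify that the construction in Theorem 2 runs in expected polynomial time. The total weight of all clusters is initially at most $3n\gamma$, and it never increases. So at most $n$ clusters are split in each round, and $O(n\lambda)$ clusters arise in all. Each has $O(K^3)$ cuts.

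Suppose that the distribution of a cluster is given explicitly. The proof of Lemma 2 gives the numbers $\mu_j$, and each unit of work is marked with probability $1/D$. Hence the vectors $\Delta^\tau$ and the expected loads of the children can be computed exactly. The convex combination in Theorem 1(c) is obtained by linear programming.

The distribution of a child is easy to sample, but its support may be large. At the end of each round, we therefore replace the distribution of each new child by the uniform distribution on $N'$ independent samples.

Every plan has a load of norm at most $B=(2n+5\lambda)\gamma$. The expected $\ell_1$-distance between the sample mean and the true mean is thus at most $KB/\sqrt{N'}$. For some $N'$ polynomial in $n$ and $K$, these distances sum to at most $\gamma$ over all new children with probability at least 1/2. We check this condition and sample again if it fails.

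Sampling adds at most $\gamma\lambda$ to the excess in (3). The rest of the proof is unaffected, because Theorem 1 applies to any distribution and the other properties hold plan by plan. All distributions now have polynomial support, and all numbers have polynomial length.

### 4.2. Worst-case Instances

We now let all processing and setup times equal 1. Then $\Gamma=\sqrt{m+n}\le\sqrt{2n}$, so the error in Theorem 6 is $O(\sqrt n\log^{5/2}n)$. We first compare this with the setup-job bound.

**OBSERVATION 4.** *For every even $n\ge4$, there is an instance with unit processing and setup times on which the preemptive bound of Schutten et al. is at most $L^*_{\max}-(n-2)/4$.*

PROOF. Take $m=n/2$ families, and release all jobs at time 0. Each family has one *urgent* job, due at $2m$, and one job due at $3m$.

Suppose that a schedule processes exactly $k$ families in a single batch each. It ends no earlier than $3m+(m-k)$, so its maximum lateness is at least $m-k$. By the time the last urgent job is completed, the machine has performed at least $m$ setups, $m$ urgent jobs and $k-1$ other jobs. The maximum lateness is therefore also at least $k-1$. Hence $L^*_{\max}\ge(m-1)/2$.

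Each of the derivation rules of Schutten et al. (their Theorems 2–5) requires some latest completion time $d_j+ub-1$ to be no later than some release date, where $ub\ge L^*_{\max}$. This never happens here. Only the initial setup job of each family is derived, with due date $2m-1$. Process each setup job followed by its urgent job, and then the remaining jobs. This meets all due dates of their relaxation, so their bound is at most 0. ∎

Finally, we show that no polynomial-time bound can do much better than ours on unit data. The exponential time hypothesis (Impagliazzo and Paturi 2001) implies that 3-SAT with $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**THEOREM 7.** *Consider instances with unit processing and setup times.*

(a) *Unless P = NP, there is no fixed $\varepsilon>0$ for which a deterministic polynomial algorithm computes $L^*_{\max}$ to within an additive error of $n^{1/2-\varepsilon}$.*

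(b) *There is a constant $c$ such that, under the exponential time hypothesis, no deterministic polynomial algorithm achieves an additive error of $\sqrt n/\log^cn$.*

PROOF. Consider tasks with positive integer lengths $a_h$ that sum to $H$, and windows $[u_h,v_h]\subseteq[0,H]$ with integer endpoints. Deciding whether they can be processed without interruption within their windows on one machine is NP-complete, even for polynomially bounded $H$. This is the standard reduction from 3-PARTITION, in which fixed unit tasks divide $[0,H]$ into equal gaps (Garey and Johnson 1979).

Let $Q\ge2$ be an integer. We make $Q$ consecutive copies of the instance, each stretched by a factor $Q$. For $k=0,\dots,Q-1$ and each task $h$, create a family of $Qa_h-1$ unit jobs with release date $Q(u_h+kH)$ and due date $Q(v_h+kH)$. Then $Q\le n\le Q^2H$. If the tasks have a feasible schedule, replace each stretched task by one setup and the jobs of its family. This shows that $L^*_{\max}\le0$.

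Conversely, suppose that some schedule has maximum lateness less than $Q-1$. The jobs and one setup per family take $Q^2H$ time, and no due date exceeds $Q^2H$. So there are fewer than $Q$ additional setups, and in some copy every family is processed in a single batch.

We may assume that each setup immediately precedes its batch. Number the tasks in the order of their batches in this copy. For all $h\le h'$,

$$Qu_h-1+Q(a_h+\dots+a_{h'})<Qv_{h'}+Q-1 .$$

By integrality, $u_h+a_h+\dots+a_{h'}\le v_{h'}$. Processing the tasks in this order, each as early as possible, is therefore feasible. It follows that any estimate of $L^*_{\max}$ with error less than $(Q-1)/2$ decides the task problem.

For (a), we may assume that $\varepsilon<1/2$. Take $Q=(4H)^{\lceil1/\varepsilon\rceil}$. The reduction is polynomial, and

$$n^{1/2-\varepsilon}\le Q^{1-2\varepsilon}\sqrt H\le Q/16<(Q-1)/2 .$$

For (b), a 3-SAT instance with $\nu$ variables reduces in polynomial time to a task instance with $H\le\nu^{c_0}$, for some constant $c_0$. Take $Q=2^{\lceil\sqrt\nu\rceil}$ and $c=c_0+1$. Since $\log_2n\ge\sqrt\nu$, we have $\sqrt n/\log^cn=O(Q/\sqrt\nu)$, which is less than $(Q-1)/2$ for large $\nu$. A polynomial algorithm with this error would decide 3-SAT in time $2^{O(\sqrt\nu)}$. ∎

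The converse direction of the reduction also holds for preemptive schedules, so Theorem 7 applies to $L^{\rm pmtn}_{\max}$ as well.

## 5. Conclusions

The classical additive guarantee for one machine extends to family setup times at a cost of $O(\Gamma\log^{5/2}n)$. For unit processing and setup times, this brings the error down from linear in $n$ to $O(\sqrt n\log^{5/2}n)$. For such instances, the exponent 1/2 is optimal unless P = NP, and the error is optimal up to polylogarithmic factors under the exponential time hypothesis.

Our bound takes more time to compute than the setup-job bound, and we do not claim that it is larger on every instance. The maximum of the two retains the guarantee of Theorem 6(a). We have not optimized the constants or carried out computational experiments. It remains open whether the logarithmic factor can be removed, and whether a similar guarantee can be achieved in nearly linear time.
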